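# SHARP CONVERGENCE RATES OF A PROJECTION-TYPE METHOD FOR WEBER PROBLEMS UNDER $l_1$, $l_2$ AND $l_\infty$-NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiang and Chen proved that their projection-type method for constrained Weber problems converges for every initial point and every slack factor in $(0,2)$. The theory of Douglas–Rachford splitting adds the rate $o(k^{-1/2})$ for the residual and the objective error. We determine the best rate that is valid for all closed convex constraint sets. Under the $l_2$-norm in every dimension, and under the $l_1$ and $l_\infty$-norms in the plane, the iterates have finite length and both errors are $o(1/k)$. No nondegeneracy is assumed, and the limit may be a customer. This rate cannot be improved. Under the $l_1$ and $l_\infty$-norms in dimension three or more, the length can be infinite and $o(k^{-1/2})$ cannot be improved. The planar result extends to arbitrary norms under a complementarity condition.

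*Mathematics subject classification:* 90B85, 90C25, 65K15.

*Key words:* Weber problem, Linear variational inequality, Projection-type method, Convergence rate, Finite length.

## 1. Introduction

Given customers $a_1,\dots,a_n\in R^d$, $d\ge2$, weights $w_i>0$ and a nonempty closed convex set $X\subset R^d$, the constrained Weber problem is

$$C^*=\min_{x\in X}C(x),\qquad C(x)=\sum_{i=1}^n w_i\|x-a_i\|_p,\qquad p\in\{1,2,\infty\}.\tag{1.1}$$

Jiang and Chen [14] rewrote (1.1) as a linear variational inequality (LVI) and solved it by a projection-type method which, unlike the Weiszfeld procedure, remains defined at the customers. Their main theorem gives global convergence without a rate.

The method is a relaxed Douglas–Rachford iteration, so its residual and objective error are $o(k^{-1/2})$ by [8]. The faster rates known to us require smoothness, strong convexity or a local regularity condition. Problem (1.1) need not have any of these properties: $C$ may be nonsmooth at the solution, and the boundary of $X$ may be arbitrarily flat or have infinitely many corners.

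We leave the method unchanged and obtain the following classification, valid for every $X$, every initial point and every slack factor in $(0,2)$.

| | $d=2$ | $d\ge3$ |
|---|---|---|
| $l_2$ | finite length, $o(1/k)$ | finite length, $o(1/k)$ |
| $l_1,\ l_\infty$ | finite length, $o(1/k)$ | length may be infinite, $o(k^{-1/2})$ |

The upper bound in the last box is the known one. We prove the other three, and we show that all four are sharp: no prescribed sequence tending to zero can replace the factor $o(1)$. We also give an explicit $O(1/k)$ bound for $p=2$ and noncollinear customers, and treat arbitrary planar norms under a complementarity condition.

Section 2 reviews earlier work, Section 3 recalls the method, and Section 4 collects basic estimates. Sections 5 and 6 analyze the Euclidean and planar cases. Section 7 gives the lower bounds, and Section 8 concludes.

## 2. Some Existing Results

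### 2.1 Rates of convergence

For the unconstrained Euclidean problem, Beck and Sabach [3] proved a sublinear rate for the Weiszfeld procedure, and Cohen et al. [6] gave a nearly linear time interior point method. Idrissi, Lefebvre and Michelot [13] applied the partial inverse method to constrained problems with mixed norms. Our results concern the iteration of [14], not the best complexity over all algorithms.

The closest results are those on Douglas–Rachford splitting [10]. Davis and Yin proved the general $o(k^{-1/2})$ rate in [8]. In [9] they obtained $o(1/k)$ when one function has a Lipschitz gradient, the step size is small and there is no relaxation. Liu and Hu [16] recently found sharp objective bounds for larger step sizes and some relaxations, again with a Lipschitz gradient. Local linear rates under partial smoothness and nondegeneracy are given in [15]. A negative result for the ergodic residual of ADMM appears in [5].

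### 2.2 Length of the iterates

A sequence $\{h^k\}$ has *finite length* if $\sum_k\|h^{k+1}-h^k\|<\infty$. It is *self-contracted* if $\|h^k-h^j\|\le\|h^i-h^j\|$ whenever $i\le k\le j$.

**Proposition 1** [7, Theorem 3.3]. *A bounded self-contracted sequence in a finite-dimensional Euclidean space has finite length.*

This was applied to gradient and proximal gradient methods in [4, 12]. Following that idea, we apply it to a suitably chosen subsequence of the iterates.

## 3. The LVI Reformulation and the Projection-type Method

Unmarked norms are Euclidean. We write $P_B$ and $N_B$ for the projection onto, and the normal cone of, a closed convex set $B$. Let $B_i$ be the ball of radius $w_i$ of the dual norm, and put

$$Z=B_1\times\dots\times B_n,\qquad A=(I_d,\dots,I_d)^T,\qquad b^T=(a_1^T,\dots,a_n^T).$$

Then $C(x)=\max_{z\in Z}\langle z,Ax-b\rangle$. The saddle points $u=(x,z)\in X\times Z$ are the solutions of the LVI

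$$-A^Tz\in N_X(x),\qquad Ax-b\in N_Z(z).\tag{3.1}$$

They form a nonempty product set whose first factor is the solution set of (1.1). The residual of (3.1) is

$$e(u)=\big(x-P_X[x-A^Tz],\ z-P_Z[z+Ax-b]\big).$$

**The projection-type method** [14]. Given $u^0=(x^0,z^0)$ and $\alpha\in(0,2)$, compute

$$\tilde z^k=P_Z[z^k+Ax^k-b],\qquad \tilde x^k=P_X\big[x^k-\tfrac1nA^T(2\tilde z^k-z^k)\big],\qquad u^{k+1}=u^k+\alpha(\tilde u^k-u^k).$$

**Theorem 1** [14, Theorem 2]. *The sequence $\tilde u^k=(\tilde x^k,\tilde z^k)$ converges to a solution $u^*=(x^*,z^*)$ of (3.1).*

## 4. Preliminaries

The constants implied by $\lesssim$ and $O(\cdot)$ may depend on the problem, on $\alpha$ and on $u^0$, but not on iteration indices.

For $v\in R^{nd}$ define

$$\zeta=P_Z[v-b],\qquad \xi=P_X[A^T(v-2\zeta)/n],\qquad r=v-\zeta-A\xi .$$

The optimality conditions of the two projections are

$$y:=A\xi+r-b\in N_Z(\zeta),\qquad s:=A^T(r-\zeta)\in N_X(\xi).\tag{4.1}$$

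The zeros of $r$ are the points $\bar v=\bar z+A\bar x$ with $(\bar x,\bar z)$ a solution of (3.1), and at such a point $(\xi,\zeta)=(\bar x,\bar z)$. The maps $\zeta$, $y=v-b-\zeta$ and $A\xi=P_{AX}[v-2\zeta]$ are nonexpansive in $v$.

With $v^k=z^k+Ax^k$, the method reads

$$\tilde u^k=(\xi^k,\zeta^k),\qquad v^{k+1}=v^k-\alpha r^k,$$

which is its Douglas–Rachford form. Using primes for quantities belonging to a second point $v'$, put

$$L=\langle\zeta,A\xi-b\rangle,\qquad D(v,v')=\langle\zeta-\zeta',y\rangle+\langle s',\xi'-\xi\rangle .$$

Both terms of $D$ are nonnegative. Substituting (4.1) gives

$$L-L'=D(v,v')-\langle r,\zeta-\zeta'\rangle+\langle r',A(\xi-\xi')\rangle.\tag{4.2}$$

Adding the same identity with $v$ and $v'$ exchanged, we get

$$D(v,v')+D(v',v)=\langle\zeta-\zeta',y-y'\rangle+\langle\xi-\xi',s-s'\rangle=\langle r-r',v-v'\rangle-\|r-r'\|^2.$$

Consequently

$$\|v-v'\|^2-\|(v-\alpha r)-(v'-\alpha r')\|^2=\alpha(2-\alpha)\|r-r'\|^2+2\alpha\big[D(v,v')+D(v',v)\big].\tag{4.3}$$

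Write $\rho_k=\|r^k\|$, $\delta_k=\rho_k^2-\rho_{k+1}^2$, $D_{lj}=D(v^l,v^j)$, and let $\Delta$ denote the forward difference. Applied to $v^k$ and $v^{k+1}$, (4.3) shows that $\rho_k$ is nonincreasing and that, with $c_\alpha=2/(2-\alpha)$,

$$\|\Delta r^k\|^2+D_{k,k+1}+D_{k+1,k}\le c_\alpha\delta_k,\qquad |\langle r^k,\Delta r^k\rangle|=\tfrac12(\delta_k+\|\Delta r^k\|^2)\le c_\alpha\delta_k.\tag{4.4}$$

Applied to $v^k$ and a zero $\bar v$ of $r$, it shows that $\|v^k-\bar v\|$ is nonincreasing, that $\sum\rho_k^2<\infty$, and that

$$\rho_k^2\le\frac{\|v^0-\bar v\|^2}{\alpha(2-\alpha)(k+1)},\qquad \sum_k\big[\langle\zeta^k-\bar z,y^k-\bar y\rangle+\langle\xi^k-\bar x,s^k-\bar s\rangle\big]<\infty.\tag{4.5}$$

In particular $\rho_k=o(k^{-1/2})$ and $v^k\to v^*=z^*+Ax^*$. In proving upper bounds we assume that all $\rho_k>0$, since otherwise $v^k$ is eventually constant.

**Lemma 1.** *Let $W=\max_{z\in Z}\|z\|$. For any zero $\bar v$ of $r$,*

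$$\|e(\tilde u^k)\|\le\sqrt{n+1}\,\rho_k,\qquad 0\le C(\tilde x^k)-C^*\le(2W+\|v^0-\bar v\|)\rho_k.$$

*The sequence $\{\tilde u^k\}$ has finite length if and only if $\sum\rho_k<\infty$. In that case both errors are summable and are $o(1/k)$.*

*Proof.* The first bound follows from $\xi=P_X[\xi+s]$, $\zeta=P_Z[\zeta+y]$ and nonexpansiveness. For the second, (4.1) gives $C(\xi)\le\langle\zeta,y\rangle+W\rho\le L+2W\rho$ and

$$L=\langle\zeta,A\bar x-b\rangle+\langle A^Tr-s,\xi-\bar x\rangle\le C^*+\rho\|v^0-\bar v\|.$$

Next, $\|\Delta\tilde u^k\|\lesssim\rho_k$. Conversely, $-\alpha r^k=\Delta\zeta^k+A\Delta\xi^k+\Delta r^k$, and (4.4) gives $\|\Delta r^k\|\le\frac\alpha2\rho_k+O(\rho_k-\rho_{k+1})$. This proves the equivalence. Finally, a nonincreasing summable sequence is $o(1/k)$. $\square$

## 5. Convergence Analysis under the $l_2$-norm

### 5.1 A criterion for finite length

The two lemmas of this subsection hold for any norm. The first uses $L$ as a merit function, in the spirit of the Douglas–Rachford envelope [17].

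**Lemma 2.** *Define $E_{lj}$, for all $l<j$, by one of the two formulas*

$$E_{lj}=\langle r^l+r^j,A(\xi^j-\xi^l)\rangle-D_{lj},\qquad E_{lj}=\langle r^l+r^j,\zeta^j-\zeta^l\rangle-D_{jl}.$$

*Then*

$$\langle r^l,v^l-v^j\rangle\ge\sum_{m=l}^{j-1}(\alpha\rho_m^2+E_{m,m+1})-E_{lj}-c_\alpha\rho_l^2.\tag{5.1}$$

*Suppose further that $\kappa\ge1$ and that one of the inequalities*

$$\|A(\xi^j-\xi^l)\|^2\le\kappa(D_{lj}+\|r^j-r^l\|^2),\qquad \|\zeta^j-\zeta^l\|^2\le\kappa D_{jl}\tag{5.2}$$

*holds for all $j>l\ge l_0$. Then, for these indices and $K_\alpha=5+2c_\alpha+2c_\alpha/\alpha$,*

$$\langle r^l,v^l-v^j\rangle\ge\frac\alpha2\sum_{m=l}^{j-1}\rho_m^2-K_\alpha\kappa\rho_l^2.\tag{5.3}$$

*Proof.* By (4.2) and $v=\zeta+A\xi+r$,

$$\pm(L_j-L_l)=\langle r^l,v^l-v^j\rangle+\langle r^l,r^j-r^l\rangle+E_{lj},$$

with the plus sign for the first formula and the minus sign for the second. Compare this identity with its sum over the pairs $(m,m+1)$, $l\le m<j$. Since $\langle r^l,r^j-r^l\rangle\le0$, (4.4) gives (5.1).

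Under (5.2), use the corresponding formula for $E$. Then

$$E_{lj}\le\max_{t\ge0}\{2\rho_l\sqrt\kappa\,(t+2\rho_l)-t^2\}\le5\kappa\rho_l^2,$$

$$E_{m,m+1}\ge-2\rho_m\sqrt{\kappa c_\alpha\delta_m}-c_\alpha\delta_m\ge-\tfrac\alpha2\rho_m^2-(2\kappa/\alpha+1)c_\alpha\delta_m.$$

Inserting these bounds in (5.1) proves (5.3). $\square$

When the limit is a customer, we need to allow a larger error term than the one in (5.3).

**Lemma 3.** *Suppose that there are a constant $K$ and numbers $V_l\ge0$ such that, for all large $l$,*

(a) *$V_{l+1}\le V_l$, and either $V_l\le K\sqrt{\rho_l}$ or $\rho_l\le K(V_l-V_{l+1})$;*

(b) *$\langle r^l,v^l-v^j\rangle\ge\frac\alpha2\sum_{m=l}^{j-1}\rho_m^2-K\rho_l\sqrt{V_l}$ for all $j>l$.*

*Then $\sum\rho_k<\infty$.*

*Proof.* Discard finitely many indices, so that (a), (b) and $\rho_l\le1$ always hold. Let $J=\{l:V_l\le K\sqrt{\rho_l}\}$. By (a),

$$\sum_{l\ge i,\ l\notin J}\rho_l\le KV_i.\tag{5.4}$$

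Let $i\in J$ and $i<k\le j$. Sum the identity

$$\|v^l-v^j\|^2-\|v^{l+1}-v^j\|^2=2\alpha\langle r^l,v^l-v^j\rangle-\alpha^2\rho_l^2$$

over $i\le l<k$, and use (b) and (5.4). For a constant $K'$ we obtain

$$\|v^i-v^j\|^2-\|v^k-v^j\|^2\ge\sum_{m=i}^{k-1}\big[\alpha^2(m-i+1)\rho_m^2-K'\rho_m^{5/4}\big]-K'\rho_i^{3/4}.$$

Put $N=m-i+1$. The number $K'\rho_m^{5/4}-\frac{\alpha^2}2N\rho_m^2$ can be positive only if $\rho_m\lesssim N^{-4/3}$. Hence it is at most a constant times $\min\{\rho_i^{5/4},N^{-5/3}\}$, and the sum of these minima over $N\ge1$ is $O(\sqrt{\rho_i})$. Thus, for a constant $K_1>0$,

$$\|v^i-v^j\|^2-\|v^k-v^j\|^2\ge\frac{\alpha^2}2\sum_{m=i}^{k-1}(m-i+1)\rho_m^2-K_1\sqrt{\rho_i}.\tag{5.5}$$

Partition the indices from left to right. If the first unused index $i$ is not in $J$, take it alone. These single indices contribute a finite amount to $\sum\rho_k$ by (5.4). If $i\in J$, take the block $[i,i+M_i)$, where

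$$M_i=\big\lceil\sqrt{32K_1}\,\alpha^{-1}\rho_i^{-3/4}\big\rceil.$$

This block contributes at most $M_i\rho_i\lesssim\rho_i^{1/4}$. So the blocks with $\rho_{i+M_i}\le\rho_i/2$ contribute at most a convergent geometric series.

Let $i_1<i_2<\cdots$ be the first indices of the remaining blocks. For such an index $i$ and $i+M_i\le k\le j$, (5.5) gives

$$\|v^i-v^j\|^2-\|v^k-v^j\|^2\ge\frac{\alpha^2}{32}(M_i\rho_i)^2.$$

Therefore $\{v^{i_\nu}\}$ is self-contracted. Taking $k=j=i_{\nu+1}$ also gives $M_{i_\nu}\rho_{i_\nu}\lesssim\|v^{i_\nu}-v^{i_{\nu+1}}\|$. The sum of these distances is finite by Proposition 1. $\square$

### 5.2 Euclidean distances

Let $p=2$. If $y_i\in N_{B_i}(\zeta_i)$, then $y_i=\|y_i\|\zeta_i/w_i$. Hence, for every $\zeta_i'\in B_i$,

$$\langle\zeta_i-\zeta_i',y_i\rangle\ge\frac{\|y_i\|}{2w_i}\|\zeta_i-\zeta_i'\|^2,\qquad \operatorname{dist}(y_i,\operatorname{span}\zeta_i')\le\frac{\|y_i\|}{w_i}\|\zeta_i-\zeta_i'\|.\tag{5.6}$$

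**Theorem 2.** *Let $p=2$. For every dimension, all customers and positive weights, every nonempty closed convex $X$, every $u^0$ and every $\alpha\in(0,2)$, the sequence $\{\tilde u^k\}$ has finite length, and*

$$\|e(\tilde u^k)\|=o(1/k),\qquad C(\tilde x^k)-C^*=o(1/k).$$

*Proof.* By Lemma 1 it suffices to verify the hypotheses of Lemma 3.

If $x^*$ is not a customer, all $\|y_i^k\|$ are eventually bounded away from zero. Then (5.6) gives the second inequality in (5.2), and Lemma 3 applies with $V_l=\sqrt{\rho_l}$.

Now let $x^*$ be a customer. After relabelling and translating, $x^*=a_1=0$. Put $t_k=\|\xi^k\|$. For large $k$ we have $t_k\le1$, $\rho_k\le1$ and $\|y_i^k\|\ge t_k-\rho_k$ for all $i$. We consider only such $k$, and omit the index when possible.

*Step 1: a decomposition of the residual.* Suppose $t\ge2\rho$. Put $\varepsilon=\sqrt{\delta/t}$ and $q=y_1/\|y_1\|=\zeta_1/w_1$, so that $\|\xi-tq\|\le2\rho$. By (4.4) and (5.6),

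$$\|\Delta\zeta\|+\|\Delta r\|\lesssim\varepsilon.$$

Since $\Delta\xi=\Delta y_1-\Delta r_1$, the second inequality in (5.6), applied to $y_1^{k+1}$, gives $\operatorname{dist}(\Delta\xi,\operatorname{span}q)\lesssim\varepsilon$. Write $r=\mu Aq+g$ with $g\perp Aq$. From $-\alpha r=\Delta\zeta+A\Delta\xi+\Delta r$ we get

$$\|g\|\lesssim\varepsilon,\qquad \Delta\xi=-\alpha\mu q+O(\varepsilon),\qquad \sqrt n|\mu|\le\rho\le\sqrt n|\mu|+\|g\|.\tag{5.7}$$

Together with (4.4), this yields

$$\rho|\langle Aq,\Delta r\rangle|\le\sqrt n\,|\langle r-g,\Delta r\rangle|+\sqrt n\,\|g\|\|\Delta r\|\lesssim\delta/\sqrt t.$$

As $\delta_k\le2\rho_k(\rho_k-\rho_{k+1})$, it follows that

$$|\langle A\xi^k,\Delta r^k\rangle|\lesssim\sqrt{t_k}\,(\rho_k-\rho_{k+1})+\rho_k\sqrt{\delta_k}.\tag{5.8}$$

When $t_k<2\rho_k$, (5.8) follows directly from (4.4).

*Step 2: construction of $V_k$.* Again let $t\ge2\rho$. Since $x^*=0$, we have $\langle s,\xi\rangle\ge0$, $\langle z^*,A\xi\rangle\ge0$ and $\langle\zeta-z^*,b\rangle\ge0$. By (4.1) and (5.6), for a constant $c_0>0$,

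$$\langle r,A\xi\rangle\ge\langle\zeta-z^*,y-r\rangle\ge c_0t\|\zeta-z^*\|^2-\rho\|\zeta-z^*\|\ge-\frac{\rho^2}{4c_0t}.$$

Also $nt\mu\ge\langle r,A\xi\rangle-2\sqrt n\rho^2$, so $\mu\ge-O(\rho^2/t^2)$. Choose $H\ge2$ so large that $t\ge H\sqrt\rho$ implies $\sqrt n\mu\ge-\rho/4$. For such $t$, (5.7) gives $\sqrt n\mu\ge\rho/2-\|g\|$. Using $\|q-\xi/t\|\le2\rho/t$ and $\alpha\mu\le t$, we obtain

$$t_{k+1}\le t-\alpha\mu+O(\rho^2/t+\varepsilon)\le t-\frac{\alpha\rho}{2\sqrt n}+O(\rho^{3/2}+\varepsilon).$$

Here $\varepsilon^2\le4\rho_k(\sqrt{\rho_k}-\sqrt{\rho_{k+1}})$. Let $c=\alpha/(4\sqrt n)$. By Young's inequality there is $K_2>0$ such that, for large $k$,

$$t_k\ge H\sqrt{\rho_k}\quad\Longrightarrow\quad t_{k+1}\le t_k-c\rho_k+K_2(\sqrt{\rho_k}-\sqrt{\rho_{k+1}}).\tag{5.9}$$

Define

$$V_k=\max\{t_k,2H\sqrt{\rho_k}\}+K_2\sqrt{\rho_k}.$$

If $t_k<H\sqrt{\rho_k}$, then $t_{k+1}\le t_k+2\rho_k\le2H\sqrt{\rho_k}$, so $V_{k+1}\le V_k$. Otherwise (5.9) gives

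$$V_{k+1}\le\max\{t_k-c\rho_k,2H\sqrt{\rho_k}\}+K_2\sqrt{\rho_k}\le V_k.$$

When $t_k\ge3H\sqrt{\rho_k}$, the middle expression equals $V_k-c\rho_k$. When $t_k<3H\sqrt{\rho_k}$, we have $V_k\le(3H+K_2)\sqrt{\rho_k}$. This proves (a).

*Step 3: summation by parts.* For $m\ge l$, the numbers $t_m$, $\sqrt{t_m}$ and $\rho_m$ are at most $\sqrt{V_l}$. With the first formula of Lemma 2, we therefore have $E_{lj}\le O(\rho_l\sqrt{V_l})$. Moreover,

$$E_{m,m+1}=2\langle r^{m+1},A\xi^{m+1}\rangle-2\langle r^m,A\xi^m\rangle-\langle\Delta r^m,2A\xi^m+A\Delta\xi^m\rangle-D_{m,m+1}.$$

The first two terms telescope. By (5.8), (4.4) and $\|A\Delta\xi^m\|\le2\rho_m$,

$$\sum_{m=l}^{j-1}E_{m,m+1}\ge-O(\rho_l\sqrt{V_l})-\sum_{m=l}^{j-1}O(\rho_m\sqrt{\delta_m})\ge-\frac\alpha2\sum_{m=l}^{j-1}\rho_m^2-O(\rho_l\sqrt{V_l}).$$

Now (5.1) gives (b). $\square$

For noncollinear customers there is also an explicit bound. It does not involve $d$, and it involves $X$ only through a solution.

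**Theorem 3.** *Let $p=2$, and suppose that $\omega=\inf_\ell\max_i\operatorname{dist}(a_i,\ell)>0$, where $\ell$ ranges over all lines. For a solution $(\bar x,\bar z)$ of (3.1), put*

$$R_0=\|v^0-\bar z-A\bar x\|,\qquad \tau=R_0+\max_i\|\bar x-a_i\|,\qquad \kappa=\frac{4n\tau^2}{\omega^2}\Big(1+\frac{2\tau}{\min_iw_i}\Big),$$

*and $k_0=\lceil K_\alpha^2\kappa^2/(\alpha(2-\alpha))\rceil$. Then*

$$\rho_k\le\frac{18R_0}{\alpha k}\qquad\text{for all }k\ge3k_0+3.$$

*Proof.* Nonexpansiveness gives $\|y_i^k\|\le\tau$. Since $\tau\ge\max\{R_0,\omega\}$, (4.5) gives $\rho_k\le R_0/(K_\alpha\kappa)\le\omega/2$ for $k\ge k_0$.

Let $j>l\ge k_0$ and $h=\xi^j-\xi^l\ne0$. Some $a_i$ is at distance at least $\omega$ from the line $\xi^j+\operatorname{span}h$, so $\operatorname{dist}(y_i^j,\operatorname{span}h)\ge\omega/2$. The sine of the angle between $h$ and $y_i^j$ is thus at least $\omega/(2\tau)$. Since $h=y_i^j-y_i^l-(r_i^j-r_i^l)$, (5.6) gives

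$$\frac{\omega}{2\tau}\|h\|\le\operatorname{dist}(h,\operatorname{span}\zeta_i^j)\le\sqrt{2\tau D_{lj}/w_i}+\|r^j-r^l\|.$$

By the Cauchy–Schwarz inequality, the first inequality in (5.2) holds.

Let $S_l=\sum_{m\ge l}\rho_m^2$. From (5.3) and $\|v^l-v^j\|\le2R_0$ we get $\alpha S_l/2\le3R_0\rho_l$. Hence $1/S_{l+1}-1/S_l\ge(\alpha/(6R_0))^2$ for $l\ge k_0$, and

$$m\rho_{k_0+2m}^2\le S_{k_0+m}\le\frac{36R_0^2}{\alpha^2m}.$$

Take $m=\lfloor(k-k_0)/2\rfloor\ge k/3$. $\square$

## 6. Convergence Analysis in the Plane

In this section $d=2$, and each customer may use its own arbitrary norm. Sections 3 and 4 remain valid with the corresponding dual balls $B_i$. We show that, up to summable errors, the iteration uses convex combinations of finitely many linear maps.

The next lemma is known in substance; see Vladimirov, Elsner and Beyn [18], and Güntürk and Thao [11] for relaxed projections. We include a proof, whose induction goes back to Amemiya and Ando [1].

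**Lemma 4.** *Let $\mathcal T$ be a finite set of matrices such that $\|Th\|^2\le\|h\|^2-c\|h-Th\|^2$ for all $h$ and all $T\in\mathcal T$, where $c>0$. There is a seminorm $\Phi$ such that*

$$\|h-Th\|+\Phi(Th)\le\Phi(h)\qquad\text{for all }h\text{ and all }T\in\operatorname{conv}\mathcal T.$$

*Proof.* We prove by induction on $|\mathcal T|$ that, uniformly over finite orbits $h_{m+1}=T_mh_m$ with $T_m\in\mathcal T$,

$$\sum_{m<N}\|h_m-h_{m+1}\|\lesssim\|h_0\|,\qquad \|h_0-h_N\|^2\lesssim\|h_0\|^2-\|h_N\|^2.\tag{6.1}$$

The empty family is trivial. Let $S$ be the common fixed subspace. Nonexpansiveness makes $S^\perp$ invariant, so we may assume $h_0\in S^\perp$.

Call a shortest initial part of an orbit that uses every matrix a *round*. Suppose that a round leads from $h$ to $h'$, and put $\varepsilon^2=\|h\|^2-\|h'\|^2$. Before its last step it uses a proper subfamily. By induction its length is $O(\|h\|)$, and all its points are within $O(\varepsilon)$ of $h$. Each $T$ moves one of these points by $O(\varepsilon)$, so $\sum_T\|h-Th\|\lesssim\varepsilon$. This sum is a norm on $S^\perp$. Hence $\|h\|\lesssim\varepsilon$, and $\|h'\|\le\theta\|h\|$ for a fixed $\theta<1$.

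Cutting an orbit into rounds and a remainder proves the first bound in (6.1). The second follows from $\|h_0-h_N\|\le2\|h_0\|\lesssim\varepsilon$ if there is a first round, and from the induction hypothesis otherwise.

Let $\Phi(h)$ be the supremum of the lengths of the finite orbits starting at $h$. It is a finite seminorm and satisfies the required inequality for $T\in\mathcal T$. The left side of that inequality is convex in $T$. $\square$

**Lemma 5.** *Let $B\subset R^2$ be closed and convex, let $\nu^k\in N_B(\beta^k)$, and let $(\beta^k,\nu^k)\to(\beta^*,\nu^*)$. Suppose that $B$ is polyhedral, or that there are $\bar\beta\in B$ and $\bar\nu\in N_B(\bar\beta)\cap N_B(\beta^*)$ with*

$$\nu^*\in\{0,\bar\nu\},\qquad \sum_k\langle\beta^k-\bar\beta,\nu^k-\bar\nu\rangle<\infty,\qquad \bar\nu\ne0\ \text{ or }\ \bar\beta\in\operatorname{int}B.$$

*Then*

$$\beta^k-\beta^*=\Theta_k(\beta^k+\nu^k-\beta^*-\nu^*)+\epsilon^k,\qquad \sum_k\|\epsilon^k\|<\infty,$$

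*where all $\Theta_k$ lie in the convex hull of a fixed finite set of orthogonal projectors.*

*Proof.* If $B$ is polyhedral, the plane is covered by finitely many closed regions, on each of which $P_B$ is the projection onto the affine hull of a face. For large $k$, any region containing $\beta^k+\nu^k$ also contains $\beta^*+\nu^*$. We can then take $\epsilon^k=0$.

If $\bar\beta\in\operatorname{int}B$, then $\bar\nu=\nu^*=0$ and $\|\nu^k\|\lesssim\langle\beta^k-\bar\beta,\nu^k\rangle$. Take $\Theta_k=I$ and $\epsilon^k=-\nu^k$.

Otherwise choose orthonormal coordinates with $\beta^*=0$ and $\bar\nu=(0,-\lambda)$, $\lambda>0$. Then $B\subset\{\beta_2\ge0\}$ and $\bar\beta_2=\nu_1^*=0$. Also $\lambda\beta_2^k\le\langle\beta^k-\bar\beta,\nu^k-\bar\nu\rangle$, so $\sum\beta_2^k<\infty$.

If $\beta_1^k\nu_1^k\ge0$, then $\beta_1^k=\theta_k(\beta_1^k+\nu_1^k)$ for some $\theta_k\in[0,1]$. Take $\Theta_k=\operatorname{diag}(\theta_k,0)$ and $\epsilon^k=(0,\beta_2^k)$.

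For the remaining indices, $\langle\beta^k,\nu^k\rangle\ge0$ gives $0<|\beta_1^k\nu_1^k|\le\beta_2^k\nu_2^k$. The positive ratios $\nu_2^k/|\nu_1^k|$ are bounded. Indeed, otherwise a subsequence of $\nu^k/\|\nu^k\|$ would tend to $(0,1)$, so $(0,1)\in N_B(0)$, contradicting $\beta_2^k>0$. Thus $\|\beta^k\|\lesssim\beta_2^k$, and we take $\Theta_k=0$. $\square$

**Theorem 4.** *Let $d=2$, let $X$ be nonempty, closed and convex, and let $u^0$ and $\alpha\in(0,2)$ be arbitrary. If all $B_i$ are polygons, in particular if $p=1$ or $p=\infty$, then $\{\tilde u^k\}$ has finite length, and*

$$\|e(\tilde u^k)\|=o(1/k),\qquad C(\tilde x^k)-C^*=o(1/k).$$

*The same conclusions hold for arbitrary norms if*

(i) *for each $i$, either $B_i$ is a polygon, or some solution $(\bar x,\bar z)$ has $\bar x\ne a_i$ or $\bar z_i\in\operatorname{int}B_i$; and*

(ii) *either $X$ is polyhedral, or some solution has $A^T\bar z\ne0$ or $\bar x\in\operatorname{int}X$.*

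*Proof.* Assume (i) and (ii). Apply Lemma 5 to $(\zeta_i^k,y_i^k)$ with $B=B_i$, and to $(\xi^k,s^k/n)$ with $B=X$. For a nonpolyhedral set, take $(\bar\beta,\bar\nu)$ from $u^*$ if $\nu^*\ne0$, and from the solution in (i) or (ii) otherwise. We have $\bar\nu\in N_B(\beta^*)$ because the solution set is a product. Summability follows from (4.5), where the contribution of each set is nonnegative.

Put $h^k=v^k-v^*$. Up to summable errors,

$$\zeta^k-z^*=\Theta_kh^k,\qquad A(\xi^k-x^*)=\Psi_k(I-2\Theta_k)h^k,$$

where $\Theta_k$ and $\Psi_k$ are convex combinations of finitely many fixed orthogonal projectors. Here we used that $AQA^T/n$ is an orthogonal projector whenever $Q$ is one. Therefore

$$h^{k+1}=T_kh^k+\epsilon^k,\qquad T_k=(1-\tfrac\alpha2)I-\tfrac\alpha2(I-2\Psi_k)(I-2\Theta_k),\qquad\sum_k\|\epsilon^k\|<\infty.$$

Each $T_k$ is a convex combination of finitely many fixed matrices $(1-\frac\alpha2)I+\frac\alpha2U$ with $U$ orthogonal. These satisfy the hypothesis of Lemma 4 with $c=(2-\alpha)/\alpha$. Hence

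$$\alpha\rho_k\le\Phi(h^k)-\Phi(h^{k+1})+O(\|\epsilon^k\|).$$

Thus $\sum\rho_k<\infty$, and Lemma 1 applies.

It remains to show that (ii) is automatic when all $B_i$ are polygons. Suppose that (ii) fails. A closed convex planar set without interior is polyhedral, so $\operatorname{int}X\ne\emptyset$. Since $A^Tz^*=0$, the point $x^*$ minimizes $C$ over $R^2$, and $M=\{x\in R^2:C(x)\le C^*\}$ does not meet $\operatorname{int}X$. Separation gives $g\ne0$ with $g\in N_M(x^*)$ and $-g\in N_X(x^*)$.

The set $M$ is defined by the inequalities $\langle z,Ax-b\rangle\le C^*$, with $z$ a vertex of $Z$. So a positive multiple of $g$ equals $A^T\bar z$, where $\bar z$ is a convex combination of vertices active at $x^*$. Then $(x^*,\bar z)$ solves (3.1) and $A^T\bar z\ne0$, a contradiction. $\square$

## 7. Examples of Slow Convergence

Fix $\alpha\in(0,2)$ and any positive sequence $\eta_k\to0$, and put

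$$G_k=\min\{\|e(\tilde u^k)\|,\ C(\tilde x^k)-C^*\}.$$

Each example is a single problem with one customer and a compact convex set $X$.

### 7.1 Sharpness of $o(1/k)$

**Theorem 5.** *For each $p\in\{1,2,\infty\}$ and $d\ge2$, there are a problem (1.1) and $u^0\in X\times Z$ such that $\limsup_k kG_k/\eta_k=\infty$.*

*Proof.* We work in the plane of the first two coordinates, which the iterates do not leave. Put $\tau_j=8^{-j}$, and choose integers $8\le k_1<k_2<\cdots$ with $\eta_{k_j}\le\tau_j^2/j$. Let

$$\varepsilon_j=\frac{\tau_j}{4k_j},\qquad g^j=\varepsilon_j(1,\tau_j),\qquad X=\overline{\operatorname{conv}}\{0,g^1,g^2,\dots\}.$$

Take $n=1$, $a_1=0$, $w_1=3$, $x^0=0$ and $z^0=(-1,1)$. Since $(0,0)$ solves (3.1), we have $\|v^k\|\le\sqrt2$, and so $\zeta^k=v^k$. For $q^k=-v^k$ the method becomes

$$\xi^k=P_X[q^k],\qquad q^{k+1}=q^k-\alpha\xi^k.$$

Both coordinates of $q^k$ are nonincreasing, and $-\sqrt2\le q_2^k\le-1$.

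Write $\xi=\sum_i\mu_ig^i$ with $\mu_i\ge0$ and $\sum\mu_i\le1$. If $q_1\le4\tau_j$, then

$$0\le\langle q,\xi\rangle\le4\tau_j\Big(\sum_{i\ge j}\mu_i\varepsilon_i-\sum_{i<j}\mu_i\varepsilon_i\Big).$$

Hence $\xi_1\le2\varepsilon_j$, and the next step decreases $q_1$ by at most $4\varepsilon_j\le\tau_{j+1}$. Also, every step decreases $q_1$ by at most $2\varepsilon_1$. It follows that the first value of $q_1$ not exceeding $4\tau_j$ is at least $3\tau_j$. Therefore $q_1^{k_j}\ge3\tau_j-4\varepsilon_jk_j=2\tau_j$.

At $k=k_j$, the inequality $\langle q-\xi,g^j-\xi\rangle\le0$ gives

$$\tfrac12\varepsilon_j\tau_j\le\langle q,g^j\rangle\le\langle q+g^j,\xi\rangle\le2\|\xi\|.$$

Now $C(\xi)-C^*=3\|\xi\|_p\ge\|\xi\|$. Since $\xi^k\to0$, the $z$-component of $e(\tilde u^k)$ is $-\xi^k$ for large $k$. Thus $k_jG_{k_j}\ge\tau_j^2/16\ge j\eta_{k_j}/16$ for large $j$. $\square$

### 7.2 Sharpness of $o(k^{-1/2})$ in higher dimensions

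Douglas–Rachford iterates for two lines meeting at a small angle spiral slowly [2]. We place infinitely many such spirals in one problem.

**Theorem 6.** *For each $p\in\{1,\infty\}$ and $d\ge3$, there are a problem (1.1) and $u^0\in X\times Z$ such that $\limsup_k\sqrt k\,G_k/\eta_k=\infty$. In particular, $\{\tilde u^k\}$ can have infinite length.*

*Proof.* Take $n=1$. Then $Z$ is a cube or a cross-polytope, and the midpoint of any edge is orthogonal to that edge and exposes it. Choose $w_1$ and an orthonormal basis $\mathbf e_1,\dots,\mathbf e_d$ so that one edge is $\mathbf e_3+[-\lambda,\lambda]\mathbf e_2$. Use coordinates in this basis, and let $a_1=-\mathbf e_3$. There is $0<\varepsilon<\lambda/4$ such that

$$P_Z[v-a_1]=\mathbf e_3+v_2\mathbf e_2\quad(\|v-\mathbf e_3\|\le3\varepsilon),\qquad C(x)=1+x_3+\lambda|x_2|\quad(\|x\|\le\varepsilon).\tag{7.1}$$

We start at $u^0=(0,\mathbf e_3)$, work in the span of $\mathbf e_1,\mathbf e_2,\mathbf e_3$, and regard $x_3$ as height.

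Call a polytope $Y$ *admissible* if $0\in Y\subset\{\|x\|<\varepsilon\}$ and $Y$ has a lowest point $c$ with $c_2=0$. For the constraint set $Y$, the pair $(c,\mathbf e_3)$ solves (3.1). Hence $\|v^k-\mathbf e_3\|\le2\varepsilon$ for all $k$, and

$$\xi=P_Y[(v_1,-v_2,v_3-2)],\qquad r=(v_1,0,v_3-1)-\xi.\tag{7.2}$$

Each fixed iterate depends continuously on the constraint set in the Hausdorff metric.

*Claim.* For admissible $Y$ and $\gamma>0$, there is $\sigma>0$ with the following property. For arbitrarily large $k$, some admissible $Y'\supset Y$ within Hausdorff distance $\gamma$ of $Y$ gives $\xi_2^k\ge\sigma/\sqrt k$.

To prove this, take a small $\beta>0$ and put $S=c-\beta\mathbf e_3+[-\beta,\beta]\mathbf e_1$. For the set $Y(0)=\operatorname{conv}(Y\cup S)$, the sequence $v^k$ has a limit $\hat v$. Choose $c'$ in the relative interior of $S$ with $\bar v:=c'+\mathbf e_3\ne\hat v$.

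Rotate $S$ through a small angle $\theta>0$ about the vertical line through $c'$, obtaining $S_\theta$. Put $Y(\theta)=\operatorname{conv}(Y\cup S_\theta)$. If $\beta$ is small enough, all these sets are admissible and within $\gamma$ of $Y$. By (7.1), $c'$ is the only optimal location in $Y(\theta)$. A dual solution lies on the chosen edge and is orthogonal to $S_\theta$, so it equals $\mathbf e_3$. Thus $v^k\to\bar v$ for $Y(\theta)$.

The set $Y$ lies at least $\beta$ above $S_\theta$. So there is a radius $R_1$ with $0<R_1<\|\hat v-\bar v\|$, independent of $\theta$, such that for $\|v-\bar v\|\le R_1$ the projection in (7.2) onto $Y(\theta)$ is the projection onto the line through $S_\theta$. In this ball put $h=v-\bar v$ and $\chi=h_1+\mathrm ih_2$. Direct substitution gives

$$r_3=h_3,\qquad \xi_2=\sin\theta\,\operatorname{Re}(\mathrm e^{\mathrm i\theta}\chi),\qquad \chi^{k+1}=\mu\chi^k,\qquad \mu=1+\mathrm i\alpha\sin\theta\,\mathrm e^{\mathrm i\theta}.$$

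Here $|\mu|^2=1-\alpha(2-\alpha)\sin^2\theta\ge1-\theta^2$, and $\arg\mu\sim\alpha\theta$ as $\theta\to0$.

For $Y(0)$, choose $N$ with $\|v^N-\bar v\|>R_1$ and $\rho_N<R_1/10$. By continuity, both inequalities hold for $Y(\theta)$ when $\theta$ is small. Its iterates enter the ball at a first time $N'>N$ and then stay there. At that time $\|h\|\ge4R_1/5$ and $|h_3|\le R_1/10$, so $|\chi|\ge R_1/2$.

For $\theta^{-2}\le m\le2\theta^{-2}$ and small $\theta$, we have $|\mu|^m\ge1/4$. Over this range the argument of $\chi^{N'+m}$ makes a full turn in small steps. Hence at some $k=N'+m\ge\theta^{-2}$,

$$\xi_2^k\ge\frac{R_1\sin\theta}{16}\ge\frac{R_1}{32\sqrt k}.$$

Letting $\theta\to0$ proves the claim.

Starting from $Y_0=\{0\}$, apply the claim repeatedly. Since $\eta_k\to0$, we obtain increasing admissible sets $Y_j$ and increasing indices $k_j$ such that $\xi_2^{k_j}>j\eta_{k_j}/\sqrt{k_j}$ for $Y_j$. Choose the successive tolerances $\gamma$ so small that all these inequalities persist for $X=\overline{\bigcup_jY_j}$. By continuity, the bounds $\|v^k-\mathbf e_3\|\le2\varepsilon$ also hold for $X$.

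By (7.1), the $z$-component of $e(\tilde u^k)$ is $-\xi_2^k\mathbf e_2$. Moreover $z^*=\mathbf e_3+z_2^*\mathbf e_2$ with $|z_2^*|\le\lambda/2$, and $C^*\le\langle z^*,\xi^k-a_1\rangle$. Thus $C(\xi^k)-C^*\ge\lambda|\xi_2^k|/2$. This proves the first assertion. For $\eta_k=k^{-1/4}$, Lemma 1 shows that the length is infinite. $\square$

## 8. Conclusions

For the three norms considered by Jiang and Chen, and $d\ge2$, their method has finite length on every convexly constrained Weber problem exactly when $p=2$ or $d=2$. In these cases the sharp rate for the residual and the objective error is $o(1/k)$. In the other cases it is $o(k^{-1/2})$. For planar norms that are neither Euclidean nor polyhedral, we have not determined whether conditions (i) and (ii) of Theorem 4 can be removed.
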